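\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dbar}{\bar d}
\newcommand{\TT}{\textsc{Two-Token}}
\renewcommand{\phi}{\varphi}

\title{Bidding for Neighbors: Approximately Fair and Efficient\\ Land Allocation with Any Number of Friends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plots of land must be assigned, without money, to $n$ buyers who have non-negative, additive values for their own plot and for each friend next door. We give an equal-budget bidding mechanism that handles arbitrary friendship networks. Each of its mixed Nash equilibria is ex-ante envy-free up to a factor $2+\varepsilon$. On a planar map with maximum degree $\Delta$ and average degree $\dbar>0$, each equilibrium also approximates proportional fairness, and hence Nash welfare and the core, within a factor $O(\varepsilon^{-3}\Delta/\dbar)$. For fixed $\varepsilon$, this worst-case bound on proportional fairness is optimal up to a constant on \emph{every} planar map, among all lotteries with a constant envy factor. When preferences are known, a randomized polynomial-time algorithm lowers the envy factor to $3/2+\varepsilon$. That factor cannot approach $1$: on bounded-degree maps without isolated plots, where our efficiency loss is constant, an envy factor of $1.001$ can force a loss of $n^{\Omega(1)}$.
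\end{abstract}

\section{Introduction}

Suppose that a council has divided a piece of land into plots and will hand them out by lottery. Each household has its own ranking of the plots, and each has friends or relatives whom it would like to have next door. If only the plots mattered, the council could give everyone the same budget of artificial money and sell probability shares. The resulting lottery would be envy-free and Pareto optimal~\cite{HZ}. Neighbors are harder to sell. A household that buys a place next to a friend also changes what the friend receives, and it makes the surrounding plots more valuable to its own friends.

Elkind, Patel, Tsang and Zick~\cite{EPTZ} introduced this problem, with the aim of allocating plots fairly and efficiently. Their mechanisms are variants of serial dictatorship for buyers with at most one friend, and their guarantees concern incentives and efficiency, but not envy. They close by suggesting market-like mechanisms in which buyers spend equal budgets on plots and on friendships. We design such a mechanism, with no restriction on the friendship network, and show that it is as efficient as approximate envy-freeness allows on each planar map, in the worst case and up to constants.

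\subsection{Our Contributions}

A lottery is \emph{$\beta$-envy-free} if no agent can multiply her expected utility by more than $\beta$ by trading plots with another agent. We measure efficiency by the \emph{proportional fairness ratio} $\rho$. This is the largest factor by which another outcome can multiply the agents' utilities, averaged over the agents. It bounds the loss in Nash welfare and the violation of Pareto optimality and of the core. Let $\Delta$ and $\dbar>0$ be the maximum and the average degree of the map.

\begin{enumerate}
\item \emph{A market for plots and neighbors} (Theorem~\ref{thm:main}). In our mechanism each agent puts one token on a plot and one on a person. Every mixed Nash equilibrium is $(2+\varepsilon)$-envy-free, and the factor is $1+\varepsilon$ between agents who are not friends. On planar maps every equilibrium has $\rho=O(\varepsilon^{-3}\Delta/\dbar)$. On bounded-degree maps without isolated plots, planar or not, it has $\rho=O(\varepsilon^{-3})$.

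\item \emph{A matching bound on every planar map} (Theorem~\ref{thm:map}). On any map with $n\ge3$ plots there are preferences for which all $\beta$-envy-free lotteries have $\rho\ge\Delta/(64\beta\dbar)$.

\item \emph{A threshold for envy} (Theorems~\ref{thm:threshold} and~\ref{thm:alg}). Given the preferences, a randomized polynomial-time algorithm achieves the same efficiency with envy factor $3/2+\varepsilon$. On bounded-degree maps without isolated plots, however, there are asymmetric friendship weights for which envy factor $1.001$ forces $\rho=\Omega(n^{1/100})$. So on these maps constant efficiency becomes attainable at an envy factor strictly greater than $1$.

\item \emph{Exact envy-freeness with one friend} (Theorem~\ref{thm:one}). If each agent has at most one friend and $\Delta\le n/20$, then an exactly envy-free lottery with $\rho\le100$ can be computed from the preferences in polynomial time.
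\end{enumerate}

All guarantees are ex ante, and we do not claim dominant-strategy truthfulness. The hidden constants are absolute, but they are large and we have not optimized them.

\subsection{Related Work}

Aziz~\cite{Aziz} proves impossibility results for individually rational land and neighbor allocation. Bodine-Baron et al.~\cite{BB} study exchange stability with peer effects, and Bodlaender et al.~\cite{Bod} study the complexity of deterministic envy-free seat arrangements. The swap-based definition of envy under externalities appears in Velez~\cite{Velez} and Br\^anzei et al.~\cite{BPZ}. Proportional fairness is due to Kelly~\cite{Kelly}, and we use it as an approximation measure in the manner of Ebadian et al.~\cite{EKPS}.

Without externalities, envy-free and Pareto optimal lotteries exist very generally~\cite{HZ,CT}. They also exist when agents are matched in pairs and have symmetric $0/1$ utilities~\cite{BM,RSU}. Our closest point of comparison is the work of Tr\"obst and Vazirani~\cite{TV}. They show that maximizing Nash welfare is $2$-envy-free in one-sided markets. For two-sided markets they show that it can create envy of order $n$, and that envy-free Pareto optimal lotteries need not exist. We know of no published guarantee that combines bounded envy with bounded efficiency loss for plot values and arbitrary friendship networks.

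Our mechanism rations each good among its bidders, as in the trading post of Shapley and Shubik~\cite{SS}. For private divisible goods, trading-post equilibria are approximately envy-free~\cite{FLZ} and approximate the Nash welfare~\cite{BGM}. The idea that anonymity and small individual influence lead to envy-free equilibria is familiar from large economies~\cite{JK}. Our algorithm turns expert weights into strategies by solving a linear system, following Blum and Mansour~\cite{BlM}.

\section{Model and Preliminaries}

We use the model of~\cite{EPTZ}. There is a set $N$ of $n$ agents and a graph $\G=\langle\V,\E\rangle$ on $n$ plots, which we call the \emph{map}. An \emph{allocation} is a bijection $A:N\to\V$, and we write $i\sim j$ if $\{A(i),A(j)\}\in\E$. Agent $i$ has rational plot values $u_i(v)\in[0,1]$ and rational weights $\phi_{i,j}\ge0$ for $j\ne i$. Her utility is
\[
U_i(A)=u_i(A(i))+\sum_{j\ne i}\phi_{i,j}\,\I(i\sim j).
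\]
Agents $i$ and $j$ are \emph{friends} if $\phi_{i,j}+\phi_{j,i}>0$. We assume that $\E\neq\emptyset$ and that no $U_i$ is identically zero. (An indifferent agent can be given the value $1$ for every plot.)

A \emph{lottery} $p$ is a distribution over allocations, and $U_i(p)$ is the expected utility of $i$. If $i$ and $k$ were to trade plots in every outcome, then $i$ would get
\begin{equation}\label{eq:swap}
S_{i,k}(p)=\sum_v u_i(v)\Pr[A(k)=v]+\sum_{j\ne i,k}\phi_{i,j}\Pr[k\sim j]+\phi_{i,k}\Pr[i\sim k].
\end{equation}
We call $p$ \emph{$\beta$-envy-free} ($\beta$-EF) if $S_{i,k}(p)\le\beta U_i(p)$ for all $i\ne k$, and \emph{envy-free} if it is $1$-EF. Its \emph{proportional fairness ratio} is
\[
\rho(p)=\max_q\ \frac1n\sum_{i\in N}\frac{U_i(q)}{U_i(p)},
\]
with $\rho(p)=\infty$ if some $U_i(p)=0$. The maximum ranges over lotteries, and by linearity it is attained at an allocation. By the AM--GM inequality, the Nash welfare $(\prod_iU_i(p))^{1/n}$ is within a factor $\rho(p)$ of optimal. Also, no lottery gives every member of a group $S$ more than $\rho(p)\,n/|S|$ times her utility. This is the approximate core property, and for $S=N$ it is approximate Pareto optimality.

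Let $\Delta$ be the maximum degree of $\G$, let $\dbar=2|\E|/n$, and let $n_+$ be the number of non-isolated plots. Our upper bounds are stated in terms of
\[
\kappa=\frac{\Delta\,(n+|\E|)}{n_+}\ \ge\ \Delta .
\]
Without isolated plots we have $\kappa\le\Delta(1+\Delta/2)$. A planar map has $|\E|\le3n_+$ and $\dbar\le6$, so
\begin{equation}\label{eq:planar}
\kappa\le 6\Delta/\dbar+3\Delta\le24\,\Delta/\dbar\qquad\text{on planar maps.}
\end{equation}

\begin{lemma}\label{lem:uniform}
The uniform lottery is envy-free and has $\rho\le2n$.
\end{lemma}
\begin{proof}
The uniform lottery $p$ is invariant under trades, and $U_i(p)\ge\frac1n\sum_vu_i(v)+\frac{\dbar}{n}\sum_j\phi_{i,j}$. In any allocation $A$, at most $n_+\le\dbar n$ agents have a neighbor. Hence $\sum_iU_i(A)/U_i(p)\le n^2+n_+n/\dbar\le2n^2$.
\end{proof}

At the other extreme, maximizing Nash welfare can cause great envy on the simplest of maps. The following example is in the spirit of~\cite{TV}.

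\begin{example}
Let the map consist of $n/2\ge2$ disjoint edges, and let all plot values be $0$. Agents $1$ and $2$ value only each other, agent $3$ values only agent $1$, and everyone else values only agent $3$. Given $x=\Pr[1\sim3]$, the largest possible product of utilities is proportional to $x(1-x)^{n-1}$. So the optimum has $\Pr[1\sim3]=1/n$ and $\Pr[1\sim2]=1-1/n$. Agent $3$ then envies agent $2$ by a factor of $n-1$.
\end{example}

\section{Optimal Envy-Constrained Lotteries}\label{sec:limits}

We begin with two limits that apply even to a planner who knows all preferences. The first comes from the map. Efficiency may require a popular agent to live on a plot with many neighbors, and others may envy her that plot.

\begin{theorem}\label{thm:map}
For every map with $n\ge3$ there are preferences such that, for all $\beta\ge1$, every $\beta$-EF lottery $p$ has $\rho(p)\ge\Delta/(64\beta\dbar)$.
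\end{theorem}
\begin{proof}
Take an agent $s$ and $f=\lfloor(n-1)/2\rfloor$ \emph{fans}, all with zero plot values. Each fan is a friend of $s$, with weight $1$ in both directions. The other $g=n-1-f$ agents have no friends and value each plot $v$ at $\deg(v)/\Delta$. Note that $g\ge f\ge n/4$.

The degrees sum to $\dbar n$, so for one of these $g$ agents the expected degree of her plot is at most $\dbar n/g$. Her envy constraint toward $s$ gives $\Exp[\deg A(s)]\le\beta\dbar n/g$. This also bounds the total utility of the fans.

Let $q$ put $s$ on a plot of degree $\Delta$, next to a uniformly random set of $r=\min\{\Delta,f\}\ge\Delta/4$ fans. Each fan gets $r/f$. By the Cauchy--Schwarz inequality,
\[
\rho(p)\ge\frac1n\cdot\frac rf\cdot\frac{f^2}{\beta\dbar n/g}=\frac{rfg}{\beta\dbar n^2}\ge\frac{\Delta}{64\beta\dbar}.\qedhere
\]
\end{proof}

The second limit comes from the last term of~\eqref{eq:swap}: two neighbors who trade plots remain neighbors. This effect can be amplified along a friendship network.

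\begin{theorem}\label{thm:threshold}
For every map with no isolated plots and $n\ge24\Delta$ there are preferences, with zero plot values and asymmetric friendship weights, such that every $1.001$-EF lottery $p$ has
\[
\rho(p)\ge\frac1{3\Delta}\Big(\frac n{24\Delta}\Big)^{1/100}.
\]
\end{theorem}
\begin{proof}
Put $\beta=1.001$. We describe a random walk of two pebbles on the agents, and then choose weights under which the envy constraints telescope along the walk.

\emph{The walk.} Let $D\ge1$ be the largest integer with $2^D\le n/(12\Delta)$. Take a complete binary tree of depth $D$, in which node $t$ has children $t0$ and $t1$. Each node $t$ has agents $a_t,b_t$, and each internal node has two more agents $c_t,d_t$. This uses at most $6\cdot2^D\le n/2$ agents. The only \emph{successor} of $a_t$ is $b_t$. For internal $t$, the other successors are
\[
b_t\to\{c_t,\,a_{t1}\},\qquad c_t\to\{d_t,\,a_{t0}\},\qquad d_t\to\{a_{t0},\,a_{t1}\}.
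\]
In one \emph{step}, a chosen pebble draws a uniformly random successor of its position and moves there. If the other pebble occupies that successor, the step is \emph{blocked} and nothing moves.

A \emph{stage} at an internal node $t$ starts with the first pebble on $b_t$ and the second on $a_t$. It runs as follows.
\begin{enumerate}
\item Step the first pebble until it reaches $d_t$, $b_{t0}$ or $b_{t1}$.
\item Step the second pebble until it reaches $a_{t0}$ or $a_{t1}$.
\item If the first pebble is on $d_t$, step the second pebble once, and then the first pebble once.
\end{enumerate}
If both pebbles have entered the same child, they now occupy its agents $a$ and $b$, and we continue there. The walk starts at the root. It stops when a stage ends with the pebbles in different children or together in a leaf.

In part 1, the first pebble ends on $b_{t0}$, $b_{t1}$, $d_t$ with probabilities $\frac14,\frac12,\frac14$. If it is not on $d_t$, the second pebble enters $t0$ with probability $\frac38$. If it is on $d_t$, then because of blocking the two pebbles enter independent uniformly random children. So both pebbles enter $t0$, respectively $t1$, with probability
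\[
P_0=\tfrac14\cdot\tfrac38+\tfrac1{16}=\tfrac5{32},\qquad P_1=\tfrac12\cdot\tfrac58+\tfrac1{16}=\tfrac38 .
\]
Two independent pebbles would give $\sqrt{P_0}+\sqrt{P_1}\le1$. Here the sum exceeds $1$, and this drives the proof.

For $r\in\{0,1\}$, let $w_r$ be the expectation of $\beta^{-(\text{number of steps in the stage})}$ times the indicator that both pebbles enter $tr$. A stage has at most $7$ unblocked steps. Conditioned on the sequence of unblocked steps, the expected number of blocked steps is at most $1$. Jensen's inequality gives $w_r\ge\beta^{-8}P_r$, and so
\begin{equation}\label{eq:gain}
(\sqrt{w_0}+\sqrt{w_1})^2\ge\beta^{-8}\cdot\frac{17+4\sqrt{15}}{32}>1.007>2^{1/100}.
\end{equation}

\emph{The preferences.} Let $\tau$ be the total number of steps, and let $Z_s$ be the pair of agents occupied after $s$ steps. For each agent $i$ who has a successor, set
\[
\phi_{i,j}=\Exp\sum_{s<\tau}\beta^{-s}\,\I\big(Z_s=\{i,j\}\text{ and the pebble on $i$ takes the next step}\big).
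\]
These numbers are rational, since the walk is a finite Markov chain. For each leaf $t$, agent $b_t$ values only $a_t$, with weight $1$. The agents outside the tree value only $a_{\rm root}$.

\emph{The bound.} Let $p$ be $\beta$-EF, and write $x(\{i,j\})=\Pr_p[i\sim j]$. Average the constraint $\beta U_i(p)\ge S_{i,k}(p)$ over the successors $k$ of $i$, and sum over all $i$ who have a successor. In~\eqref{eq:swap}, the weight $\phi_{i,j}$ multiplies $x(\{k,j\})$ if $j\neq k$, and it multiplies $x(\{i,j\})$ if $j=k$. This is exactly the rule for a step. Hence
\[
\beta\,\Exp\sum_{s<\tau}\beta^{-s}x(Z_s)\ \ge\ \Exp\sum_{s<\tau}\beta^{-s}x(Z_{s+1}).
\]
For a leaf $t=r_1\cdots r_D$, write $x_t=x(\{a_t,b_t\})$ and $w_t=w_{r_1}\cdots w_{r_D}$. Dividing by $\beta$ and telescoping, we get
\[
x(Z_0)\ge\Exp[\beta^{-\tau}x(Z_\tau)]\ge\sum_{\text{leaves }t}w_tx_t .
\]
At least $n/2$ agents lie outside the tree, so one of them is adjacent to $a_{\rm root}$ with probability at most $2\Delta/n$. Her envy constraint toward $b_{\rm root}$ gives $x(Z_0)\le3\Delta/n$.

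Since no plot is isolated, a maximal matching of $\G$ has at least $n/(2\Delta)\ge2^D$ edges. So some allocation makes $a_t$ and $b_t$ adjacent for all leaves $t$ at once. Comparing $p$ with this allocation, and using Cauchy--Schwarz and~\eqref{eq:gain},
\[
\rho(p)\ge\frac1n\sum_t\frac1{x_t}\ge\frac{(\sum_t\sqrt{w_t})^2}{n\sum_tw_tx_t}\ge\frac{(\sqrt{w_0}+\sqrt{w_1})^{2D}}{3\Delta}\ge\frac{2^{D/100}}{3\Delta}.
\]
Finally, $2^D>n/(24\Delta)$.
\end{proof}

\section{A Bidding Mechanism}\label{sec:mech}

Our mechanism rests on three ideas. First, a token placed on a person does not buy a plot next to her. It buys membership of a \emph{group} that bears her name, and all members of a group are treated alike. So whatever one agent obtains, including the company of her admirers, another can seek by bidding in the same way. Second, each agent is occasionally sent to the group that bears her own name, so her friends can find her however she bids. Third, reserve prices ensure that no single bid has much effect on other agents and pairs.

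\subsection{The Two-Token Mechanism}

The mechanism has a parameter $\delta$, where $1/\delta$ is an integer larger than a suitable absolute constant. Put $R=\Delta/\delta$. Partition the non-isolated plots into \emph{stars}, each consisting of a center and between $1$ and $\Delta$ leaves adjacent to it. Any inclusion-minimal edge cover gives such a partition. The total number of leaves is $\ell\ge n_+/2$.

If $\Delta+1>\delta^2n$, the mechanism \TT{} ignores the bids and outputs a uniformly random allocation. Otherwise it proceeds as follows.
\begin{enumerate}
\item \emph{Bids.} Each agent $i$ submits a bid $(v_i,h_i)\in B=\V\times N$. Independently for each $i$, with probability $\delta$, the name $h_i$ is reset to $i$. The results are the \emph{final bids}, and only they are used below.
\item \emph{Prices.} For a plot or name $z$, let $L(z)$ be the number of final bids that contain it. Its price is $\pi(z)=R+L(z)$. The agents $i$ with $h_i=h$ form \emph{group $h$}.
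\item \emph{Offers.} A fair coin selects either a \emph{plot round}, whose \emph{blocks} are the single plots, or a \emph{friend round}, whose blocks are the stars. Each block opens with probability $\delta$, and an open block makes offers as follows. Different blocks act independently.
\begin{itemize}
\item A plot $v$ is offered to at most one agent. Each agent who bid on it is chosen with probability $1/\pi(v)$.
\item A star offers its center to a uniformly random agent, who belongs to group $h$, say. The other members of that group and $R+1$ blanks form a deck of $\pi(h)$ cards. The deck is shuffled and one card is dealt to each leaf. Each leaf is offered to the agent on its card, if there is one.
\end{itemize}
\item \emph{Allocation.} If the open blocks contain more than $3\delta n$ plots, all offers are canceled. Otherwise each agent with exactly one offer is \emph{placed} on that plot. The remaining agents and plots are matched uniformly at random.
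\end{enumerate}

The mechanism runs in polynomial time and needs to know only the map. It defines a finite game, so a mixed Nash equilibrium exists.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1]$ there is a $\delta=\Theta(\varepsilon)$ with the following property. For every map and all preferences, the lottery $p$ induced by any mixed Nash equilibrium of \TT{} satisfies $\rho(p)=O(\kappa/\varepsilon^3)$ and
\[
S_{i,k}(p)\le(1+\varepsilon)U_i(p)+\phi_{i,k}\Pr[i\sim k]\le(2+\varepsilon)U_i(p)\qquad\text{for all }i\ne k.
\]
In particular, $\rho(p)=O(\varepsilon^{-3}\Delta/\dbar)$ on planar maps.
\end{theorem}

If $\Delta+1>\delta^2n$, the theorem follows from Lemma~\ref{lem:uniform}, because $2n\le4\kappa/\delta^2$. For the rest of this section we assume $\Delta+1\le\delta^2n$.

\subsection{What a Bid Buys}

We write $a\approx b$ if $a/b=1\pm O(\delta)$, with an absolute implied constant.

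\begin{lemma}\label{lem:buy}
There is a number $\lambda=1+O(\delta)$, $\lambda\geq 1$, such that the following hold for all fixed final bids, all agents $i\ne j$ and all plots $v$.
\begin{enumerate}
\item[(a)] Changing the final bid of one agent other than $i$ multiplies $\Pr[A(i)=v]$ by at most $\lambda$. Changing the final bid of one agent other than $i$ and $j$ multiplies $\Pr[i\sim j]$ by at most $\lambda$.
\item[(b)] $\Pr[A(i)=v_i]\ge\delta/(3\pi(v_i))$. If $h_i=h_j$, then $\Pr[i\sim j]\ge\delta\ell/(2n\,\pi(h_i))$.
\item[(c)] $\Pr[A(i)=v]\ge1/n^2$ and $\Pr[i\sim j]\ge1/n^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the type of round, and fix plots $v\ne w$. We first estimate
\[
Q(v,w)=\Pr[A(i)=v,\ A(j)=w].
\]
Let $o_i(v)$ be the probability that $v$ is offered to $i$. Let $o_{ij}(v,w)$ be the probability that, in addition, $w$ is offered to $j$. In a plot round, $o_i(v)=\delta\,\I(v_i=v)/\pi(v)$. In a friend round, $o_i(v)\le\delta/n$: it equals $\delta/n$ for a center, $\delta(L(h_i)-1)/(n\pi(h_i))$ for a leaf, and $0$ for an isolated plot. So in either round a given agent receives an offer with probability at most $\delta$.

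Call a block \emph{local} if it contains $v$ or $w$. The number of plots in open non-local blocks has mean at most $\delta n$ and variance at most $\delta n(\Delta+1)\le\delta^3n^2$. Cancellation requires this number to exceed $3\delta n-2\delta^2n\ge2\delta n$. By Chebyshev's inequality, this has probability at most $\delta$. Therefore:
\begin{quote}
$(\ast)$ Whatever the local blocks do, with conditional probability at least $1-3\delta$ there is no cancellation and no other block makes an offer to $i$ or $j$.
\end{quote}
At least $(1-3\delta)n$ agents are always left unplaced, and $1/n\le\delta^2$. Splitting according to which of $i,j$ are placed gives
\begin{equation}\label{eq:upper}
Q(v,w)\le(1+O(\delta))\Big(o_{ij}(v,w)+\frac{o_i(v)+o_j(w)}n+\frac1{n^2}\Big).
\end{equation}

\emph{Plot round.} Put $f_i(v)=1/n+\delta\,\I(v_i=v)/\pi(v)$. By independence, the bracket in~\eqref{eq:upper} equals $f_i(v)f_j(w)$. For a lower bound, consider the four disjoint events in which $v$ is closed or offered to $i$, and $w$ is closed or offered to $j$. By $(\ast)$,
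\[
Q(v,w)\ge(1-3\delta)\Big(o_i(v)+\frac{1-\delta}n\Big)\Big(o_j(w)+\frac{1-\delta}n\Big).
\]
Hence $Q(v,w)\approx f_i(v)f_j(w)$. Summing over $w\ne v$ gives $\Pr[A(i)=v]\approx f_i(v)$.

\emph{Friend round.} Let $g(v,w)=o_{ij}(v,w)$ if $v$ and $w$ lie in the same star, and let $g(v,w)=0$ otherwise. In the second case $o_{ij}(v,w)\le\delta^2/n^2$. So the bracket in~\eqref{eq:upper} is at most $g(v,w)+(1+\delta)^2/n^2$. For a lower bound, consider two disjoint events: one star makes both offers, or all local blocks are closed. By $(\ast)$,
\[
Q(v,w)\ge(1-3\delta)\big(g(v,w)+(1-2\delta)/n^2\big).
\]
Hence $Q(v,w)\approx g(v,w)+1/n^2$. Since $\sum_wg(v,w)\le o_i(v)\le\delta/n$, we get $\Pr[A(i)=v]\approx1/n$.

If $h_i\ne h_j$, then $g=0$. Otherwise let $L=L(h_i)\ge2$, and let $v,w$ lie in one star. Then $g(v,w)=\frac{\delta}{n(R+L)}$ if one of them is the center, and $g(v,w)=\frac{\delta(L-2)}{n(R+L)(R+L-1)}$ if both are leaves. Let $\ell'\le\ell\Delta/2$ be the number of edges that join two leaves of the same star. The sum of $g$ over ordered pairs of adjacent plots is
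\[
\psi(L)=\frac{2\delta}{n(R+L)}\Big(\ell+\ell'\,\frac{L-2}{R+L-1}\Big).
\]
When $L\ge2$ increases by one, the last fraction grows by at most $1/R$, so the bracket grows by at most $\ell'/R\le\delta\ell/2$. Thus $\psi(L+1)\approx\psi(L)$.

\emph{Both rounds.} Averaging over the coin, we obtain
\begin{align*}
\Pr[A(i)=v]&\approx\frac12f_i(v)+\frac1{2n},\\
\Pr[i\sim j]&\approx\frac12\sum_{(v,w):\{v,w\}\in\E}f_i(v)f_j(w)+\frac{|\E|}{n^2}+\frac12\,\I(h_i=h_j)\,\psi(L(h_i)).
\end{align*}
The other agents affect the right-hand sides only through the counts $L(\cdot)$. One agent changes each count by at most $1$, and $R\ge1/\delta$. This proves (a). Parts (b) and (c) follow for small $\delta$ from the same formulas, using $f_i(v)\ge1/n$ and $\psi(L)\ge2\delta\ell/(n(R+L))$.
\end{proof}

\subsection{Envy and Efficiency in Equilibrium}

A \emph{profile} $\sigma=(\sigma_i)_{i\in N}$ gives each agent a distribution on $B$. It induces a lottery, also denoted $\sigma$: draw the final bids independently and run Steps 2--4. The profile is \emph{anchored} if, for each $j$, the name in $j$'s final bid is $j$ with probability at least $\delta$.

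Suppose that $i$'s final bid is $b$ and the others follow $\sigma$. Let $y_{i,v}(b)$ be the probability that $A(i)=v$, and let $x_{i,j}(b)$ be the probability that $i\sim j$. Her expected utility is then
\[
W_i(b)=\sum_vu_i(v)\,y_{i,v}(b)+\sum_{j\ne i}\phi_{i,j}\,x_{i,j}(b)\ \ge0 .
\]
We extend these functions linearly to distributions on $B$, so that $U_i(\sigma)=W_i(\sigma_i)$. The next lemma says that an agent can reproduce another's prospects by imitating her.

\begin{lemma}\label{lem:imitate}
For every profile $\sigma$, all distinct agents $i,j,k$ and every plot $v$,
\[
\Pr\nolimits_\sigma[A(k)=v]\le\lambda\,y_{i,v}(\sigma_k)\qquad\text{and}\qquad\Pr\nolimits_\sigma[k\sim j]\le\lambda\,x_{i,j}(\sigma_k).
\]
\end{lemma}
\begin{proof}
Steps 2--4 treat the agents symmetrically and use names only as labels of groups. So exchanging the final bids of $i$ and $k$ has the same effect, in distribution, as exchanging their plots. The left-hand sides are therefore the probabilities of $A(i)=v$ and of $i\sim j$ when $i$ draws from $\sigma_k$ and $k$ draws from $\sigma_i$. Now replace $k$'s bid by an independent draw from $\sigma_k$, and apply Lemma~\ref{lem:buy}(a).
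\end{proof}

We state the efficiency bound for an average of profiles, since Section~\ref{sec:alg} needs that form.

\begin{lemma}\label{lem:prices}
Let $p$ be the average of the lotteries of anchored profiles $\sigma^1,\dots,\sigma^T$, and let $W_i^t$ be defined from $\sigma^t$. If $\frac1T\sum_tW_i^t(b)\le3U_i(p)$ for all $i\in N$ and $b\in B$, then $\rho(p)=O(\kappa/\delta^3)$.
\end{lemma}
\begin{proof}
Let $\bar L(z)$ be the expectation of $L(z)$, averaged over $t$, and put $\bar\pi(z)=R+2+\bar L(z)$. Each agent has one token of each kind, so $\sum_{v\in\V}\bar L(v)=\sum_{j\in N}\bar L(j)=n$.

Let $i$'s final bid be $b=(v,j)$ with $j\ne i$. Agent $j$ is in group $j$ with probability at least $\delta$, independently of the other agents. Agents $i$ and $j$ add at most $2$ to any price. So Lemma~\ref{lem:buy}(b) and Jensen's inequality give
\[
\frac1T\sum_ty^t_{i,v}(b)\ge\frac{\delta}{3\bar\pi(v)},\qquad\frac1T\sum_tx^t_{i,j}(b)\ge\frac{\delta^2\ell}{2n\,\bar\pi(j)}.
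\]
By Lemma~\ref{lem:buy}(c) we have $U_i(p)>0$, and the hypothesis yields
\[
\frac{u_i(v)}{U_i(p)}\le\frac{9\,\bar\pi(v)}{\delta},\qquad\frac{\phi_{i,j}}{U_i(p)}\le\frac{6n\,\bar\pi(j)}{\delta^2\ell}.
\]
In any allocation $A$, each plot has one owner, and agent $j$ has $\deg A(j)$ neighbors. Hence
\begin{align*}
\sum_i\frac{U_i(A)}{U_i(p)}&\le\frac9\delta\sum_v\bar\pi(v)+\frac{6n}{\delta^2\ell}\sum_j\bar\pi(j)\deg A(j)\\
&\le\frac{9(R+3)n}{\delta}+\frac{6n}{\delta^2\ell}\big(2|\E|(R+2)+\Delta n\big).
\end{align*}
Since $R=\Delta/\delta$ and $\ell\ge n_+/2$, this is $O(n\kappa/\delta^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In a mixed Nash equilibrium, the distributions of the final bids form an anchored profile $\sigma$ with lottery $p$. If $i$ submits $b$, her final bid is $b$ with probability at least $1-\delta$. Utilities are non-negative, so the equilibrium condition gives
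\[
U_i(p)\ge(1-\delta)\max_{b\in B}W_i(b).
\]
Lemma~\ref{lem:prices} with $T=1$ now bounds $\rho(p)$. By~\eqref{eq:swap} and Lemma~\ref{lem:imitate},
\[
S_{i,k}(p)\le\lambda W_i(\sigma_k)+\phi_{i,k}\Pr[i\sim k]\le\frac{\lambda}{1-\delta}\,U_i(p)+\phi_{i,k}\Pr[i\sim k].
\]
The last term is at most $U_i(p)$. Choose $\delta=\Theta(\varepsilon)$ with $\lambda/(1-\delta)\le1+\varepsilon$. The bound for planar maps follows from~\eqref{eq:planar}.
\end{proof}

\section{Computing Fair Lotteries}\label{sec:alg}

We now assume that the preferences are known. This lets us avoid computing an equilibrium, and it also lets us reduce envy.

\subsection{Any Number of Friends}

\begin{theorem}\label{thm:alg}
There is a randomized algorithm that takes any map, any preferences and $\varepsilon\in(0,1]$, and runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $1-2^{-n}$, it outputs an efficient sampler for a $(3/2+\varepsilon)$-EF lottery $p$ with $\rho(p)=O(\kappa/\varepsilon^3)$.
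\end{theorem}
\begin{proof}
Put $\lambda'=\lambda/(1-\delta)$ and $\beta=\frac32\lambda'$. Choose $\delta=\Theta(\varepsilon)$ so that $\beta+3\delta\le\min\{2,\frac32+\varepsilon\}$. As before, we may assume $\Delta+1\le\delta^2n$. Scale each agent's values so that $\sum_vu_i(v)+\sum_j\phi_{i,j}=1$. Then utilities lie in $[0,1]$, and $U_i(\sigma)\ge1/n^2$ for every profile by Lemma~\ref{lem:buy}(c).

Agent $i$ has one \emph{expert} for each agent $k\ne i$ and one for each bid $b\in B$. At a profile $\sigma$, their gains are
\[
G_{i,k}=S_{i,k}(\sigma)-\beta U_i(\sigma),\qquad G_{i,b}=W_i(b)-\beta U_i(\sigma).
\]

\emph{Claim.} Given a distribution $\omega_i$ over the experts of each agent $i$, we can compute in polynomial time an anchored profile with $\sum_e\omega_{i,e}G_{i,e}\le0$ for all $i$.

To prove the claim, put
\[
q_{i,e}=\frac{\omega_{i,e}}{\frac32-\max_{e'\ne e}\omega_{i,e'}}.
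\]
We check that $\sum_eq_{i,e}\le1$. Let $m=\max_e\omega_{i,e}$. If $m\le\frac12$, every denominator is at least $1$. Otherwise the sum is at most $\frac{m}{1/2+m}+\frac{1-m}{1/2+(1-m)}$, which is at most $1$ because $z\mapsto z/(\frac12+z)$ is concave.

For $b\in B$, let $\sigma_b$ be the point mass on $b$. Fix a plot $v_0$, and define $(\sigma_i)_{i\in N}$ by the linear system
\[
\sigma_i=(1-\delta)\sum_eq_{i,e}\,\sigma_e+\Big(1-(1-\delta)\sum_eq_{i,e}\Big)\sigma_{(v_0,i)}.
\]
These are the equations for the absorption probabilities of a Markov chain on $N\cup B$ that moves from any $i\in N$ to the absorbing state $(v_0,i)$ with probability at least $\delta$. So the solution is unique, and it is an anchored profile.

Fix $j\ne i$. For every expert $e\ne j$ we have $\omega_{i,e}\le(\frac32-\omega_{i,j})\,q_{i,e}$. Consider the sum $\sum_k\omega_{i,k}S_{i,k}(\sigma)+\sum_b\omega_{i,b}W_i(b)$. By~\eqref{eq:swap} and Lemma~\ref{lem:imitate}, the coefficient of $\phi_{i,j}$ in it is at most
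\[
\lambda\sum_{e\ne j}\omega_{i,e}\,x_{i,j}(\sigma_e)+\omega_{i,j}\,x_{i,j}(\sigma_i)
\le\Big(\lambda'\big(\tfrac32-\omega_{i,j}\big)+\omega_{i,j}\Big)x_{i,j}(\sigma_i)\le\beta\,x_{i,j}(\sigma_i).
\]
Since $\omega_{i,e}\le\frac32q_{i,e}$ for all $e$, the coefficient of $u_i(v)$ is at most $\lambda\sum_e\omega_{i,e}y_{i,v}(\sigma_e)\le\beta y_{i,v}(\sigma_i)$. So the sum is at most $\beta U_i(\sigma)$, which proves the claim.

We use the following guarantee of the multiplicative weights algorithm~\cite{AHK}. With $M$ experts and any sequence of gains in $[-2,2]$, after $T=\Theta(\eta^{-2}\log M)$ rounds, the average gain of each expert exceeds the average gain of the algorithm's distributions by at most $\eta$.

Take $\eta=\delta/n^2$ and run one copy of this algorithm for each agent. In round $t$, apply the claim to the current distributions to obtain $\sigma^t$. Estimate each gain by sampling allocations, and pass the estimates to the algorithms. By Hoeffding's inequality, polynomially many samples make all estimates in all rounds accurate to within $\eta$, with probability at least $1-2^{-n}$.

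Let $p$ be the average of the lotteries $\sigma^t$. If the estimates are accurate, each expert of agent $i$ has true average gain at most $3\eta\le3\delta U_i(p)$. That is,
\[
S_{i,k}(p)\le(\beta+3\delta)U_i(p)\qquad\text{and}\qquad\frac1T\sum_tW^t_i(b)\le(\beta+3\delta)U_i(p).
\]
The first inequality is the envy bound. The second lets us apply Lemma~\ref{lem:prices}.
\end{proof}

Combining this with~\eqref{eq:planar} and Theorem~\ref{thm:map} determines the cost of fairness on each planar map.

\begin{corollary}
Fix $\beta>3/2$. On every planar map with $n\ge3$ and at least one edge, the smallest $\rho(p)$ among $\beta$-EF lotteries is $\Theta(\Delta/\dbar)$ in the worst case over preferences. The implied constants depend only on $\beta$.
\end{corollary}

\subsection{At Most One Friend}

Both lower bounds in Section~\ref{sec:limits} use an agent with many friends. In the main setting of~\cite{EPTZ} neither obstacle arises, provided that no plot borders a large fraction of the map.

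\begin{theorem}\label{thm:one}
If each agent has at most one friend and $\Delta\le n/20$, then a sampler for an envy-free lottery with $\rho\le100$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Take a maximum matching of $\G$, with $m\ge1$ edges. Its $2m$ endpoints form a vertex cover $C$, so $\dbar\le4m\Delta/n\le m/5$. Also $n\ge20$. We mix two lotteries.

\emph{A lottery for friendships.} List the plots cyclically, with the two ends of each matching edge consecutive. A \emph{household} is a pair of friends or an agent without friends, and there are $H\ge n/2$ households. Arrange them in a uniformly random cyclic order, and lay this order along the list of plots with a uniformly random rotation. Each agent's plot is uniform, and two friends are adjacent with probability at least $m/n$.

Now let $k$ and $j$ be in different households. Given the order of all households except $k$'s, the $H-1$ places to insert it give distinct offsets from $j$ to $k$. So $\Pr[k\sim j]\le\dbar/(H-1)\le m/(2n)$.

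\emph{A lottery for plots.} We find a doubly stochastic matrix with rows $y_i$, and prices $\pi(v)$ of total at most $4n$, such that for all $i,k,v$,
\begin{equation}\label{eq:plots}
u_i\cdot y_i\ge u_i\cdot y_k,\qquad y_i(C)\le5m/n,\qquad\pi(v)\,(u_i\cdot y_i)\ge u_i(v).
\end{equation}
Let each agent choose a distribution $b_i$ on $\V$, and put $L(v)=\sum_ib_i(v)$. Let $r(v)=n/m$ on $C$ and $r(v)=1$ elsewhere. The prices $\pi=r+L$ have total at most $4n$. Put $e(v)=r(v)/\pi(v)$ and $K=\sum_ve(v)$. By convexity, $K\ge\sum_v1/(1+L(v))\ge n/2$. Define probability vectors
\[
z^v=\frac1{\pi(v)}\mathbf 1_v+\Big(1-\frac1{\pi(v)}\Big)\frac eK,\qquad y_i=\sum_vb_i(v)\,z^v .
\]
Since $\sum_vL(v)(1-1/\pi(v))=K$, column $w$ of the matrix sums to $L(w)/\pi(w)+e(w)=1$. Moreover, $z^v(C)\le m/n+2m/K\le5m/n$. The vectors $z^v$ are continuous in $(b_i)_{i\in N}$. So Kakutani's theorem gives a choice in which each $b_i$ is supported on the maximizers of $u_i\cdot z^v$. This choice satisfies~\eqref{eq:plots}.

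To compute such a matrix, scale each non-zero $u_i$ to have maximum $1$. Then~\eqref{eq:plots} implies $u_i\cdot y_i\in[\frac1{4n},1]$, and we add this as a constraint. Let $\chi$ interpolate $z\mapsto1/z$ linearly between powers of two. It is convex, and $1/z\le\chi(z)\le9/(8z)$. For non-zero $u_i$, replace the last condition of~\eqref{eq:plots} by $\pi(v)\ge u_i(v)\chi(u_i\cdot y_i)$, and allow non-negative prices of total at most $9n/2$. This is a feasible linear program of polynomial size, and its solutions satisfy~\eqref{eq:plots}. A Birkhoff--von Neumann decomposition of a solution is our second lottery. Since $C$ is a vertex cover, any two agents are adjacent in it with probability at most $10m/n$.

\emph{The mixture.} Let $p$ use the first lottery with probability $\frac{20}{21}$ and the second with probability $\frac1{21}$. No trade increases an agent's expected plot value. A trade with her friend does not change whether they are adjacent. If $i$ has friend $j$ and $k\ne i,j$, then
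\[
\Pr[k\sim j]\le\frac{20}{21}\cdot\frac m{2n}+\frac1{21}\cdot\frac{10m}n=\frac{20m}{21n}\le\Pr[i\sim j].
\]
So $p$ is envy-free. Finally, $u_i(v)/U_i(p)\le21\pi(v)$ and $\phi_{i,j}/U_i(p)\le21n/(20m)$. In any allocation, at most $2m$ agents are adjacent to their friend. Hence $\rho(p)\le21\cdot\frac92+\frac{21}{10}<100$.
\end{proof}

\section{Conclusions and Future Work}

Equal budgets lead to approximately fair and efficient land allocation even when the friendship network is arbitrary and agents bid strategically. On a planar map, and for any fixed envy factor above $3/2$, the worst-case cost of fairness is set by the ratio of the maximum degree to the average degree.

Three questions remain. First, on bounded-degree maps without isolated plots, the envy threshold for constant efficiency lies between $1.001$ and $3/2$. We do not know its value, or whether it exceeds $1$ when friendship weights are symmetric. Second, our bounds need not match on dense maps, where stars capture only a small part of the adjacencies. Third, \TT{} honors only a small fraction of the bids, and on small maps it falls back to the uniform lottery. A version with constants suited to a few dozen plots would be of practical interest.

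\end{document}
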